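\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\III}{\mathbb I}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\SSS}{\mathcal S}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ave}{\operatorname*{ave}}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\Large Model-free Variable Selection under Matrix Sampling: Bounded Questionnaire Length for Predictors with Bounded Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-scale assessments can shorten a background questionnaire by giving each student only some of its questions. We ask whether one can still find the predictors associated with performance given all the others, without modeling that association. There are three obstacles: 1) nobody answers all the questions being conditioned on; 2) the response may involve any number of predictors, in interactions of any order; and 3) the predictors are of mixed types. Suppose that $p$ predictors follow a known Gaussian copula model with latent condition number at most $\kappa$, and that each student receives $k$ random questions. We show that effects of size $\tau$, measured by expected conditional covariance with a bounded response, can be selected with finite-sample error control once $k\ge D$. Here $D$ is of order $\tau^{-2\kappa}\log(1/\tau)$ and does not depend on $p$. A sample size of order $(ep/k)^D\tau^{-2}\log p$ suffices. The result extends to a nonparametric class of predictor distributions. For categorical predictors in this class with no very rare answer patterns, the distribution need not be known: $2D$ questions suffice, with sample size and running time polynomial in $p$ for fixed $\tau$. Over the class, order $\tau^{-2}$ questions are necessary. Within the copula model, omitting $1\%$ of the questions can force a sample size that is superpolynomial in $1/\tau$. The main tool is a monotonicity inequality for the variance explained by a random set of questions.
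\end{abstract}

\section{Introduction}

International large-scale assessments measure students' performance together with many background variables. A central use of these data is to learn which background variables remain associated with performance after all the others are held fixed. \citet{xie} studied this question for the Programme for International Student Assessment (PISA). They described predictors of mixed types by a Gaussian copula model, and constructed knockoffs that control the Per Family Error Rate (PFER) when predictors are missing.

With complete data, the appeal of knockoffs is that the distribution of the response given the predictors may be arbitrary \citep{candes}. This property is lost in the construction of \citet{xie}, which samples missing values from a fully specified regression model. Its exact guarantee needs the true regression coefficients, and its approximate guarantee needs an accurate fitted model. The dependence on a model is most serious when the questionnaire itself is matrix sampled, so that each student sees only a part of it. Model-free selection then faces three obstacles. First, the hypothesis about one predictor conditions on $p-1$ others, which are never observed together. Second, sparsity is not a safe assumption: \citet{xie} selected between 36 and 48 of their 62 predictors. Third, with binary and ordinal predictors, the regression of one predictor on the rest is in general nonlinear, with interactions of all orders.

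We show that these obstacles can be overcome with a questionnaire whose length does not grow with $p$. Effects are measured by expected conditional covariances, which vanish for null predictors. We assume that the predictors satisfy two variance inequalities, and we verify both for every Gaussian copula model with bounded latent condition number. For each effect size $\tau$ we obtain a length $D$, polynomial in $1/\tau$, with the following properties. If the predictor distribution is known, $D$ random questions per student suffice to detect effects of size $\tau$ with finite-sample PFER control. When a fixed fraction of the questions is asked, the sample size is logarithmic in $p$. If the predictors are categorical, with no very rare answer patterns, then $2D$ questions suffice without knowledge of their distribution, and the procedure is polynomial in $p$. Neither result assumes anything about the response other than boundedness.

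We also establish limits. Over our class of predictor distributions, the length must be at least of order $\tau^{-2}$, and the sample size must have the same form as in our upper bound for a known distribution. Within the Gaussian copula model, continuous and mixed predictors behave very differently. For continuous predictors, one question per student gives the usual $\tau^{-2}$ dependence of the sample size. With binary predictors present, omitting any fixed fraction of the questions can require $\exp\{c\log^2(1/\tau)\}$ students, where $c>0$ depends on that fraction.

Earlier methods for incomplete predictors mostly rely on a model for the response or for the imputation. Split questionnaire designs \citep{rg} and corrected least squares \citep{lw} exploit the fact that a linear regression depends only on pairwise moments. The selection methods of \citet{wh} and \citet{wang} require an adequate imputation model. \citet{koyuncu} show that imputing without the response can change the set of null predictors, and they give restrictions on the missingness that prevent this. \citet{gkk} handle independent erasures in Ising models through an exact product formula, which is special to that family. \citet{rvsp} construct different logistic regressions that cannot be distinguished from records with few observed covariates, when the covariate distribution is unknown. We are not aware of an earlier model-free guarantee for mixed-type predictors with a number of questions independent of both $p$ and the number of non-null predictors.

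Our proof follows the variance explained by $k$ random questions as $k$ varies. We show that its logarithmic growth rate is almost monotone in $k$, so that a signal visible in a long questionnaire cannot be absent from all short ones. This strategy is borrowed from frequency functions in unique continuation \citep{gl}. The averaging calculation behind it comes from the study of random walks on high-dimensional expanders \citep{ko,al,gk}. What we add is a quantitative comparison of long and short questionnaires, its conversion into an estimator, and the verification of its hypotheses for the copula model.

Section~\ref{sec:back} gives background on matrix sampling, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:sel} presents the procedures and their guarantees. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:dis} discusses limitations. All proofs are in the appendix.

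\section{Background on Matrix-sampled Questionnaires}\label{sec:back}

Matrix sampling is routine for the cognitive items of an assessment, and PISA 2012 also rotated parts of its background questionnaire; see \citet{vd} for the resulting difficulties. The two uses are different. Cognitive items measure a common construct, so one item can stand in for another. Background questions are distinct predictors, and each omitted question is a potential confounder.

A parity example shows that short questionnaires can fail completely. Let $X_1$ be a noisy version of the product of many independent signs. A response that depends only on that product and a response that depends only on $X_1$ can look identical until all the signs are observed for one student. Some restriction on the predictors is therefore needed. The question is whether an ordinary model for survey variables, with a dense dependence structure, is restrictive enough.

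\section{Model Framework}\label{sec:model}

Let $X=(X_1,\ldots,X_p)$ be the predictors of a student, with distribution $P$. For $r\subset[p]=\{1,\ldots,p\}$, we write $X_r$ for the corresponding subvector and $X_{-r}$ for the remaining entries. We abbreviate $X_{-\{i\}}$ and $X_{-\{i,j\}}$ to $X_{-i}$ and $X_{-ij}$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. The standard normal density and distribution function are $\phi$ and $\Phi$.

\subsection{Predictor Model}

In the \emph{Gaussian copula model}, $X_i=F_i(Z_i)$ for a latent vector $Z\sim N(0,\Sigma)$. Each $F_i$ is either strictly increasing, giving a continuous predictor, or a nondecreasing step function, giving a binary or ordinal predictor. The \emph{latent condition number} is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. The latent scales may be chosen to make it small. Neither $\Sigma$ nor its inverse is assumed sparse.

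Our results hold for a larger class of distributions, whose first defining property is as follows.

\begin{defi}[Bounded dependence]\label{def:bd}
For $\kappa\ge1$, the distribution $P$ satisfies $\mathrm{BD}(\kappa)$ if, for all $r\subset[p]$ and $f\in L^2(P)$,
\begin{equation}\label{eq:bd}
\EE\Var(f\mid X_r)\le\kappa\sum_{i\notin r}\EE\Var(f\mid X_{-i}).
\end{equation}
\end{defi}

This property is known as approximate tensorization of variance, here required under every conditioning. For independent predictors it holds with $\kappa=1$, by the Efron--Stein inequality. We call $\Inf(f)=\sum_{i=1}^p\EE\Var(f\mid X_{-i})$ the \emph{total influence} of $f$.

\subsection{Response Model}

The response $Y$ takes values in $[-1,1]$, and its conditional distribution given $X$ is arbitrary. In an assessment, $Y$ may be the proportion of the available points earned on the administered cognitive items. The latent regression and item response models of \citet{xie}, with observable predictors, are then a special case. Their parameters play no part in our procedures.

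\subsection{Data Missingness}

Each student receives a questionnaire $\AAA$, drawn uniformly from the $k$-element subsets of $[p]$ and independently of $(X,Y)$. We observe $N$ independent copies of $(\AAA,X_\AAA,Y)$. For $k<p$ there are no complete cases. Other designs are treated in Remark~\ref{rem:design}.

\section{Variable Selection via Short Questionnaires}\label{sec:sel}

\subsection{Problem Setup}

Predictor $j$ is \emph{null} if $Y$ and $X_j$ are conditionally independent given $X_{-j}$. Let $\SSS^*$ be the set of non-null predictors. The PFER of a selected set $\hat\SSS$ is $\EE|\hat\SSS\setminus\SSS^*|$, and its target level is $\nu\in(0,p]$.

For each $j$ we fix a \emph{probe} $\psi_j$. This is a function of $X_{\BBB_j}$ for some set $\BBB_j\ni j$, with $\|\psi_j\|\le1$. The default is a rescaled $X_j$, and larger sets $\BBB_j$ allow one to look for interactions. Define
\[
\pi_j=\EE(\psi_j\mid X_{-j}),\qquad h_j=\psi_j-\pi_j,\qquad
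\vartheta_j=\EE(Yh_j)=\EE\Cov(Y,\psi_j\mid X_{-j}).
\]
The \emph{effect} $\vartheta_j$ is the expected conditional covariance used by \citet{sp}. It is zero for every null predictor. In a latent regression with strictly increasing item response functions, the default effect of a binary or continuous predictor has the sign of its regression coefficient. Our error guarantees concern all null predictors, and our power guarantees concern those with $|\vartheta_j|\ge\tau$.

\begin{defi}[Stable prediction]\label{def:sp}
The distribution $P$ and the probes satisfy $\mathrm{SP}(\Lambda)$ if, for every $j$,
\[
|\BBB_j|+\sum_{i\ne j}\EE\Var(\pi_j\mid X_{-ij})\le\Lambda .
\]
\end{defi}

The $i$th summand is the increase in the mean squared error of predicting $\psi_j$ when $X_i$ is dropped. The condition excludes long parities with a strong bias. Neither definition involves the response. For the copula model, both hold with constants that are free of $p$ and of the thresholds.

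\begin{pro}\label{pro:copula}
Consider a Gaussian copula model with latent condition number at most $\kappa$.
\begin{enumerate}
\item[(a)] It satisfies $\mathrm{BD}(\kappa)$.
\item[(b)] It satisfies $\mathrm{SP}(2d+4\kappa^2)$ for all probes with $|\BBB_j|\le d$.
\item[(c)] Suppose that all predictors are categorical and that every category has marginal probability at least $\rho>0$. Then $\PP(X_s=x_s)\ge L^{-|s|}$ for all $s$ and $x_s$, where $L$ depends only on $\kappa$ and $\rho$.
\end{enumerate}
\end{pro}

\begin{remark}
Another example is the Ising model $P(x)\propto\exp(x^\top Jx/2+u^\top x)$ on $\{-1,1\}^p$, where $J$ is symmetric with zero diagonal and $w=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. \citet{ekz} prove that $\Var(f)\le\Inf(f)/(1-w)$ for every $u$. Conditioning does not increase $w$, so $\mathrm{BD}(1/(1-w))$ holds. For $\psi_j=X_j$, the $i$th summand in Definition~\ref{def:sp} is at most $J_{ij}^2$, so $\mathrm{SP}(2)$ holds.
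\end{remark}

\subsection{Constructing Residuals with Missing Data}\label{subsec:constr}

The residual $h_j$ cannot be evaluated for any student. We look for a score $g=g(\AAA,X_\AAA)$ whose average over questionnaires, $\EE(g\mid X)$, is close to $h_j$. For $h\in L^2(P)$ and $\lambda>0$, the \emph{ridge score} of $h$ is the unique minimizer of
\begin{equation}\label{eq:ridge}
\|\EE(g\mid X)-h\|^2+\lambda\|g\|^2
\end{equation}
over square-integrable functions of $(\AAA,X_\AAA)$. It does not involve the response. Given $\kappa,\Lambda\ge1$ and $\delta\in(0,1]$, set
\begin{equation}\label{eq:D}
D=\left\lceil\left(\frac{72\kappa\Lambda}{\delta^2}\right)^{\kappa}\log\frac3\delta\right\rceil,
\qquad
M=\binom pD\Big/\binom kD\le\left(\frac{ep}{k}\right)^{D}\quad(D\le k\le p).
\end{equation}
Thus $1/M$ is the probability that a questionnaire contains $D$ specified questions.

\begin{theorem}\label{thm:score}
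Let $P$ satisfy $\mathrm{BD}(\kappa)$, and let $\|h\|\le1$ and $\Inf(h)\le\Lambda$. If $D\le k\le p$, then the ridge score $g$ of $h$ with $\lambda=4\delta^2/(9M)$ satisfies
\[
\|\EE(g\mid X)-h\|\le\delta,\qquad\|g\|^2\le2M .
\]
Consequently $|\EE(Yg)-\EE(Yh)|\le\delta$ for every response $Y\in[-1,1]$.
\end{theorem}

With $k=D$, the theorem says that $h$ is within $\delta$ of a sum of functions of $D$ predictors each. For independent predictors this is classical, with $D$ of order $\Lambda/\delta^2$, and it follows from the orthogonal Efron--Stein decomposition \citep{od}. That argument is not available under dependence. One substitute is the eigenbasis of the Gibbs sampler \citep{km}, but its elements need not be computable from a few answers.

We use the following monotonicity property instead. For $f\in L^2(P)$, let $f_r=\EE(f\mid X_r)$ and
\[
I_n=\ave_{|r|=n}\|f_r\|^2,\qquad\omega_n=n\left(1-\frac{I_{n-1}}{I_n}\right),
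\]
where $\ave$ is the uniform average and $\omega_n$ is defined when $I_n>0$. The sequence $I_n$ is nondecreasing, and $I_p=\|f\|^2$. For a pure interaction of order $d$ among independent predictors, $\omega_n=d$ for all $n\ge d$. In general, $\omega_n$ is the apparent interaction order of $f$ in questionnaires of length $n$.

\begin{pro}\label{pro:freq}
Let $P$ satisfy $\mathrm{BD}(\kappa)$. If $1\le n<p$ and $I_n>0$, then
\[
\omega_{n+1}\ge\left(1-\frac{\kappa-1}{p-n}\right)\omega_n .
\]
\end{pro}

As the questionnaire is shortened, the apparent order can therefore rise only slowly, except when $n$ is close to $p$. The signal disappears only when $\omega_n$ reaches $n$.

\subsection{Variable Selection When the Predictor Distribution is Known}

We first take $P$ as known, as in the model-X framework.

\begin{algorithm}[Selection with ridge scores]\label{alg:known}~
\begin{itemize}
\item[]{\bf Input:} The data, $P$, the probes, a penalty $\lambda>0$ and a level $\nu$.
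\item[]{\bf Step 1:} For each $j$, obtain the ridge score $g_j$ of $h_j$, and set $b_j=\|\EE(g_j\mid X)-h_j\|$.
\item[]{\bf Step 2:} Form $G=\lceil8\log(2p/\nu)\rceil$ disjoint groups of $N_0=\lfloor N/G\rfloor$ students. Let $\hat\vartheta_j$ be a median of the $G$ group averages of $Yg_j(\AAA,X_\AAA)$.
\item[]{\bf Output:} $\hat\SSS=\{j:|\hat\vartheta_j|>b_j+2\|g_j\|/\sqrt{N_0}\}$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:known}
For every $P$, every $k$, every $N\ge G$ and every response $Y\in[-1,1]$, Algorithm~\ref{alg:known} has PFER at most $\nu$.

Suppose in addition that $\mathrm{BD}(\kappa)$ and $\mathrm{SP}(\Lambda)$ hold. For $\tau\in(0,1]$, take $\delta=\tau/8$ in \eqref{eq:D} and $\lambda=4\delta^2/(9M)$. If $k\ge D$ and $N_0\ge128M/\tau^2$, then
\[
\EE\big|\{j:|\vartheta_j|\ge\tau\}\setminus\hat\SSS\big|\le\nu .
\]
\end{theorem}

By Proposition~\ref{pro:copula}, the theorem applies to the Gaussian copula model with the default probes and $\Lambda=2+4\kappa^2$. The length $D$ then depends on $\kappa$ and $\tau$ alone. A sample size of order $(ep/k)^D\tau^{-2}\log(2p/\nu)$ is enough.

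\begin{remark}\label{rem:design}
Uniform questionnaires are not essential. Let $\AAA$ have any known distribution, independent of $(X,Y)$, with $\alpha_s=\PP(s\subset\AAA)\ge\alpha$ whenever $|s|=D$. Take $g$ from Theorem~\ref{thm:score} with $k=D$. The score $\ave_{|s|=D}\III(s\subset\AAA)g(s,X_s)/\alpha_s$ has the same conditional mean given $X$. By Jensen's inequality, its second moment is at most $2\binom pD/\alpha$. With these scores, Theorem~\ref{thm:known} holds with $\binom pD/\alpha$ in place of $M$ in the condition on $N_0$.
\end{remark}

\subsection{A Procedure When the Predictor Distribution is Unknown}

For categorical predictors, the scores can be learned from the same short questionnaires, with no parametric model. Suppose that every combination of answers to any $D$ questions has probability at least $L^{-D}$. Let $z_j$ be the vector of all indicators $\III(X_s=x_s)$ with $|s|=D$ and $j\notin s$. For a function $u$ of $(X_s,Y)$ with $|s|\le k$, the \emph{available-case estimate} of $\EE u$ is the sample mean of $u\,\III(s\subset\AAA)/\PP(s\subset\AAA)$.

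\begin{algorithm}[Selection with available-case moments]\label{alg:unknown}~
\begin{itemize}
\item[]{\bf Input:} The data, the probes, and $\kappa,\Lambda,L,\tau$. Take $\delta=\tau/8$ in \eqref{eq:D} and $\lambda=\delta^2L^{-D}$.
\item[]{\bf Step 1:} For each $j$, compute the entrywise available-case estimates $\hat\Gamma$, $\hat a$, $\hat y$ and $\hat y_0$ of $\EE(z_jz_j^\top)$, $\EE(z_j\psi_j)$, $\EE(z_jY)$ and $\EE(\psi_jY)$.
\item[]{\bf Step 2:} Let $\hat c=(\hat\Gamma+\lambda I)^{-1}\hat a$, or $\hat c=0$ if the matrix is singular. Set $\hat\vartheta_j=\hat y_0-\hat c^\top\hat y$.
\item[]{\bf Output:} $\hat\SSS=\{j:|\hat\vartheta_j|>\tau/2\}$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Let $P$ be any distribution of categorical predictors that satisfies $\mathrm{BD}(\kappa)$, $\mathrm{SP}(\Lambda)$ and the above bound on answer probabilities. Let $|\psi_j|\le1$ and $\tau\in(0,1]$. There is an absolute constant $C$ such that, if
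\[
k\ge2D\quad\text{and}\quad N\ge C\tau^{-4}(Lp)^{7D}\log(2p/\nu),
\]
then for every response $Y\in[-1,1]$, Algorithm~\ref{alg:unknown} satisfies
\[
\EE|\hat\SSS\setminus\SSS^*|+\EE\big|\{j:|\vartheta_j|\ge\tau\}\setminus\hat\SSS\big|\le\nu .
\]
It uses $N(Lp)^{O(D)}$ arithmetic operations.
\end{theorem}

In particular, the theorem covers the categorical copula models of Proposition~\ref{pro:copula}(c), with unknown covariance and thresholds. Unlike in Theorem~\ref{thm:known}, the error guarantee here also relies on the stated conditions.

\section{Lower Bounds}\label{sec:lower}

We compare two responses with the same known predictor distribution, using the default probes. Predictor 1 is null for the first response. If the two distributions of the sample are within total variation distance $\eta$, then a procedure with PFER at most $\nu$ selects predictor 1 under the second response with probability at most $\nu+\eta$.

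\begin{theorem}\label{thm:class}
Let $\kappa>1$, $\Lambda\ge2$ and $0<\tau\le\min\{1/4,(\kappa-1)/(2\kappa+2)\}$. Let $D_0=\lfloor(\Lambda-1)/(4\tau^2)\rfloor$ and $p>D_0$. There are a distribution on $\{-1,1\}^p$ satisfying $\mathrm{BD}(\kappa)$ and $\mathrm{SP}(\Lambda)$, and two binary responses, such that predictor 1 is null for the first and $\vartheta_1\ge\tau$ for the second. The two samples are within total variation distance $N\binom k{D_0}/\binom p{D_0}$. In particular, they have the same distribution when $k<D_0$.
\end{theorem}

Thus a length polynomial in $1/\tau$ is both necessary and sufficient over our class. The exponents, $2$ and $2\kappa$, agree in the limit $\kappa\downarrow1$. A factor of the form of $M$ in the sample size is also unavoidable.

We turn to the copula model. If all predictors are continuous, we may transform them so that $X=Z$. Then $h_j=\sum_iw_iX_i$ is linear, and the score $(p/k)\sum_{i\in\AAA}w_iX_i$ has conditional mean exactly $h_j$ and second moment at most $1+\kappa p/k$. One question is enough for every $\tau$, with a sample size proportional to $\tau^{-2}$. Both conclusions fail when binary predictors are present.

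\begin{pro}\label{pro:nonid}
For every $k$ there is a Gaussian copula model with latent condition number at most $14$ and a single binary predictor, together with two binary responses, such that $(\AAA,X_\AAA,Y)$ has the same distribution for both. The first response is independent of $X$, and the second has $\vartheta_1\ne0$.
\end{pro}

\begin{theorem}\label{thm:copulalower}
There are absolute constants $c,\tau_0>0$ with the following property. Let $t\in(0,1)$, $0<\tau\le\tau_0$ and
\[
N\le c\,(1/t)^{c\log^2(1/\tau)} .
\]
For all sufficiently large $p$, there are a Gaussian copula model with latent condition number at most $14$, and two binary responses, such that:
\begin{enumerate}
\item[(a)] predictor 1 is null for the first response;
\item[(b)] it is the only non-null predictor for the second response, and $\vartheta_1\ge\tau$;
\item[(c)] for every $k\le tp$, the two samples are within total variation distance $1/10$.
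\end{enumerate}
\end{theorem}

With complete data, order $\tau^{-2}$ students distinguish these two responses. With $t=0.99$, no fixed power of $1/\tau$ is enough uniformly in $p$.

\section{Discussions}\label{sec:dis}

Under bounded dependence and stable prediction, the length of questionnaire needed for model-free selection is governed by the effect size of interest. It does not grow with the number of predictors or with the complexity of the response. Theorem~\ref{thm:copulalower} shows that doing without a response model, such as the one of \citet{xie}, has a real price for mixed-type predictors.

The results have several limitations. First, the exponent is not determined. For the copula model, the power of $p/k$ in the sample size lies between orders $\log^2(1/\tau)$ and $\tau^{-2\kappa}\log(1/\tau)$ when $\kappa\ge14$. The numerical value of \eqref{eq:D} is far too large to guide a real design, although Algorithm~\ref{alg:known} is valid at every length and uses the actual bias and second moment of its scores. We give no running-time bound for computing those scores. Second, missingness is by design, and nonresponse that depends on the answers is not covered. Third, a strong common factor makes the condition number grow with $p$, and our bounds then cease to be dimension-free. Finally, we do not treat predictors that are themselves latent constructs.

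\appendix
\section*{Appendix}
\section{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Put $\epsilon=\delta/3$ and $W=8\kappa\Lambda/\epsilon^2\ge72$, so that $D=\lceil W^\kappa\log(1/\epsilon)\rceil$. Let $b=\lfloor4p/W\rfloor$ and $\ell=p-2b$. Since $p\ge D\ge W^\kappa$, we have $4p/W\ge4W^{\kappa-1}\ge4\kappa$. Therefore
\begin{equation}\label{eq:b}
b\ge2\kappa,\qquad2p/b\le W,\qquad2b/p\le\epsilon^2/(\kappa\Lambda).
\end{equation}

We first show that every $f\in L^2(P)$ satisfies
\begin{equation}\label{eq:three}
I_\ell\le\max\{\epsilon^2\|f\|^2,\ MI_k\}.
\end{equation}
This is clear if $k\ge\ell$, so suppose that $k<\ell$ and $I_\ell>\epsilon^2I_p$. Then
\[
\epsilon^2<\frac{I_\ell}{I_{\ell+b}}=\prod_{n=\ell+1}^{\ell+b}\left(1-\frac{\omega_n}{n}\right)\le\exp\left(-\frac1p\sum_{n=\ell+1}^{\ell+b}\omega_n\right).
\]
Hence $\omega_{n_0}\le W\log(1/\epsilon)$ for some $n_0$ with $\ell<n_0\le p-b$. Let $1\le n\le n_0$ with $I_n>0$. Applying Proposition~\ref{pro:freq} at $n,\ldots,n_0-1$ gives
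\[
\omega_n\le\omega_{n_0}\prod_{q=b+1}^{p}\left(1+\frac{\kappa-1}{q-\kappa+1}\right)
\le\omega_{n_0}\left(\frac{p-\kappa+1}{b-\kappa+1}\right)^{\kappa-1}\le\omega_{n_0}W^{\kappa-1}\le D .
\]
Here we used $1+x\le e^x$, bounded a sum by an integral, and applied \eqref{eq:b}. Since $k\ge D$, downward induction from $n=\ell$ shows that $I_{n-1}\ge(1-D/n)I_n>0$ for $k<n\le\ell$. Multiplying these inequalities yields $I_k\ge I_\ell\binom kD/\binom\ell D\ge I_\ell/M$. This proves \eqref{eq:three}.

Next, averaging \eqref{eq:bd} over $|r|=\ell$ and using \eqref{eq:b}, we obtain
\[
\ave_{|r|=\ell}\|h-h_r\|^2\le\kappa\,\frac{2b}{p}\,\Inf(h)\le\epsilon^2,
\]
where $h_r=\EE(h\mid X_r)$. For each $r$, $\langle f,h\rangle=\langle f_r,h\rangle+\langle f,h-h_r\rangle$. Averaging over $|r|=\ell$ and using \eqref{eq:three} gives
\begin{equation}\label{eq:stab}
|\langle f,h\rangle|\le\sqrt{I_\ell}+\epsilon\|f\|\le\sqrt{MI_k}+2\epsilon\|f\| .
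\end{equation}

Finally, let $Sf=\EE(f\mid\AAA,X_\AAA)$. Then $\|Sf\|^2=I_k$, and the adjoint is $S^*g=\EE(g\mid X)$. The minimizer of \eqref{eq:ridge} is $g=Sf$ with $f=(S^*S+\lambda)^{-1}h$. For this $f$,
\[
h-S^*g=\lambda f,\qquad Q:=\langle f,h\rangle=\|g\|^2+\lambda\|f\|^2 .
\]
Since $\lambda=4\epsilon^2/M$, inequality \eqref{eq:stab} gives $Q\le\sqrt M(\|g\|+\sqrt\lambda\|f\|)\le\sqrt{2MQ}$. Thus $Q\le2M$. It follows that $\|g\|^2\le2M$ and $\|h-S^*g\|^2\le\lambda Q\le8\epsilon^2\le\delta^2$. The last assertion holds because $\AAA$ is independent of $(X,Y)$, so that $\EE(Yg)=\EE(Y\,S^*g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We have $|\EE(Yg_j)-\vartheta_j|\le b_j$ and $\Var(Yg_j)\le\|g_j\|^2$. By Chebyshev's inequality, a group average differs from $\EE(Yg_j)$ by more than $2\|g_j\|/\sqrt{N_0}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups do so with probability at most $e^{-G/8}\le\nu/p$. Writing $t_j$ for the selection threshold, we conclude that $\PP(|\hat\vartheta_j-\vartheta_j|>t_j)\le\nu/p$. Summing over the null predictors bounds the PFER.

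For the second part, note that $\|h_j\|\le1$, so each $i\in\BBB_j$ contributes at most one to $\Inf(h_j)$. For $i\notin\BBB_j$,
\[
\EE\Var(h_j\mid X_{-i})=\EE\Var(\pi_j\mid X_{-i})\le\EE\Var(\pi_j\mid X_{-ij}).
\]
Hence $\Inf(h_j)\le\Lambda$. Theorem~\ref{thm:score} gives $t_j\le\tau/8+2\sqrt{2M/N_0}\le3\tau/8$. A predictor with $|\vartheta_j|\ge\tau$ is therefore missed with probability at most $\nu/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Fix $j$, and write $|\cdot|$ for the Euclidean norm. The distribution of $X_{-j}$ satisfies $\mathrm{BD}(\kappa)$. Indeed, for a function of $X_{-j}$, the term $i=j$ in \eqref{eq:bd} vanishes, and the other terms can only increase when $X_j$ is removed from the conditioning.

Apply Theorem~\ref{thm:score} to this distribution, with $h=\pi_j$ and questionnaires of length $D$. Let $M_0=\binom{p-1}D$, and let $c^*$ have entries $g(s,x_s)/M_0$. Then
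\[
\|c^{*\top}z_j-\pi_j\|\le\delta,\qquad|c^*|^2\le L^D\|g\|^2/M_0\le2L^D .
\]

The dimension of $z_j$ is at most $Q=(Lp)^D$. Step 1 estimates at most $4Q^2$ moments. Each involves at most $2D$ predictors, since $|\BBB_j|\le\Lambda\le D$. Its estimate is thus an unbiased average of terms bounded by $p^{2D}$. Let $\eta=\lambda/(4Q)$. By Hoeffding's inequality, all the errors are at most $\eta$, except with probability
\[
8Q^2\exp\{-N\eta^2/(2p^{4D})\}=8Q^2\exp\{-N\delta^4/(32L^{4D}p^{6D})\}.
\]
This is at most $\nu/p$ if $C$ is large enough. We work on the event that all the errors are at most $\eta$.

On this event $\hat\Gamma+\lambda I$ is positive definite, so $\hat c$ minimizes $\hat R(c)+\lambda|c|^2$, where $\hat R(c)=c^\top\hat\Gamma c-2\hat a^\top c$. The population version is $R(c)=\|c^\top z_j-\pi_j\|^2-\|\pi_j\|^2$. For all $c$,
\[
|\hat R(c)-R(c)|\le Q\eta|c|^2+2\sqrt Q\,\eta|c|\le\tfrac\lambda2(|c|^2+1).
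\]
Comparing $\hat c$ with $c^*$, and treating $\hat c$ as fixed inside the $L^2$ norm, we obtain
\[
\|\hat c^\top z_j-\pi_j\|^2+\tfrac\lambda2|\hat c|^2\le\delta^2+\tfrac{3\lambda}2|c^*|^2+\lambda\le5\delta^2 .
\]
In particular $|\hat c|^2\le10L^D$, and
\[
|\hat\vartheta_j-\vartheta_j|\le\eta+\sqrt{10L^DQ}\,\eta+\sqrt5\,\delta\le3\delta<\tau/2 .
\]
So $j$ is not selected if it is null, and it is selected if $|\vartheta_j|\ge\tau$. Summing the failure probabilities over $j$ proves the bound. The algorithm forms and solves $p$ linear systems of size at most $Q$, which gives the operation count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $\beta=2\tau$, $s=\{2,\ldots,D_0+1\}$ and $\chi=\prod_{i\in s}X_i$. Let $P$ have density $1+\beta X_1\chi$ with respect to the uniform distribution. Every term $\EE\Var(f\mid X_r)$ is a minimal mean squared error, so it lies between $1-\beta$ and $1+\beta$ times its value under the uniform distribution. Hence \eqref{eq:bd} holds with constant $(1+\beta)/(1-\beta)\le\kappa$. For $j\le D_0+1$, $\pi_j$ is $\beta$ times a product of $D_0$ signs, and otherwise $\pi_j=0$. Thus $\mathrm{SP}(1+D_0\beta^2)$ holds, and $1+D_0\beta^2\le\Lambda$.

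Let $Y\in\{-1,1\}$ have conditional mean $\chi$ for the first response and $\beta X_1$ for the second. For the second, $\vartheta_1=\beta(1-\beta^2)\ge\tau$. If $s\not\subset r$, both responses have $\EE(Y\mid X_r)=\beta X_1\III(1\in r)$. The samples can therefore be coupled to agree unless some questionnaire contains $s$. That event has probability at most $N\binom k{D_0}/\binom p{D_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copulalower}]
The construction uses the fact that the inverse Mills ratio $\phi/\Phi$ is not too well approximated by polynomials. The next lemma is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:mills}
There is an absolute constant $C_0\ge1$ such that, for every integer $K\ge1$ and every real polynomial $Q$ of degree less than $K$,
\[
\int|\phi(x)-Q(x)\Phi(x)|\,\phi(x)\,dx\ge e^{-C_0\sqrt K}.
\]
\end{lemma}

Let $\gamma=10\tau$ and $K=\lfloor C_0^{-2}\log^2(1/\gamma)\rfloor$. For small $\tau_0$ we have $\gamma\le1/2$, and $K\ge1$ is at least a constant multiple of $\log^2(1/\tau)$. By Lemma~\ref{lem:mills}, the duality between $L^1$ and $L^\infty$, and rescaling, there is a function $q$ with $|q|\le1$ such that
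\begin{equation}\label{eq:q}
\int q\,\phi^2\,dx=\gamma,\qquad\int q\,\Phi\,Q\,\phi\,dx=0\quad\text{whenever }\deg Q<K .
\end{equation}

\medskip\noindent{\bf Predictors.}
Let $T$, $U_{li}$ and $\xi_l$, for $l\le n$ and $i\le b$, be independent standard normal variables. Define
\begin{equation}\label{eq:ex}
S_l=b^{-1/2}\sum_{i=1}^bU_{li},\qquad B_l=\III(S_l+T/\sqrt n+\xi_l>0).
\end{equation}
The predictors are $X_1=T$, the $U_{li}$ and the $B_l$, padded with independent standard normal predictors to make $p$ in total. The latent vector is the image of a standard normal vector under a block matrix $\left(\begin{smallmatrix}I&0\\H&I\end{smallmatrix}\right)$, where $HH^\top=I_n+\mathbf 1\mathbf 1^\top/n$ has norm $2$. The latent eigenvalues thus lie in $[2-\sqrt3,2+\sqrt3]$, and the condition number is less than $14$.

\medskip\noindent{\bf Responses.}
Let $e_l=B_lq(S_l)$ and $\sigma^2=\int q^2\Phi\phi\,dx\le1$. The two responses take values in $\{-1,1\}$ and have conditional means
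\[
m_0=\tfrac12\sin\Big(n^{-1/2}\sum_{l=1}^ne_l\Big),\qquad m_1=\tfrac12e^{-\sigma^2/2}\sin(\gamma T).
\]
Part (a) is immediate, and $m_1$ depends only on $T$. The variance of $T$ given all the other latent variables is $1/2$. Hence $h_1=T-\EE(T\mid X_{-1})$ satisfies $\EE(Th_1)=\|h_1\|^2\in[1/2,1]$. Using $|\sin x-x|\le|x|^3/6$, we find for the second response that
\[
\vartheta_1\ge\tfrac12e^{-1/2}\big(\gamma/2-\sqrt{15}\,\gamma^3/6\big)\ge\gamma/10=\tau .
\]
This proves (b).

\medskip\noindent{\bf Comparison of the observed data.}
Consider an experiment that marks each predictor independently with probability $\sqrt t$. It reveals the marks, the marked predictors, $T$ and all the $B_l$. Denote this information by $O$. Given $O$, the $e_l$ are independent and bounded by one. Let $\mu_l$ and $v_l$ be their conditional means and variances. Expanding each characteristic function to second order gives, uniformly,
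\begin{equation}\label{eq:clt}
\EE(m_0\mid O)=\tfrac12\exp\Big(-\frac1{2n}\sum_lv_l\Big)\sin\Big(n^{-1/2}\sum_l\mu_l\Big)+O(n^{-1/2}).
\end{equation}

Given $T$, the pairs $(\mu_l,v_l)$ are independent and identically distributed. Put $a=T/\sqrt n$. By \eqref{eq:q},
\[
\EE(\mu_l\mid T)=\int q(x)\Phi(x+a)\phi(x)\,dx=\gamma a+O(a^2),\qquad\EE(e_l^2\mid T)=\sigma^2+O(|a|).
\]
Let $r$ be the set of marked indices among $U_{l1},\ldots,U_{lb}$. By \eqref{eq:q}, the Hermite expansion of $q\Phi$ has no terms of degree less than $K$. For fixed $r$, the conditional expectation of $(q\Phi)(S_l)$ given $U_{lr}$ therefore has $L^2$ norm at most $(|r|/b)^{K/2}$. Choose $b$ so large that $\EE(|r|/b)^{K/2}\le\eta:=2t^{K/4}$. Since $|\mu_l|\le1$, and $\mu_l=0$ when $B_l=0$,
\[
\EE(\mu_l^2\mid T)\le\EE(|\mu_l|\mid T)=\EE\Big[\big|\EE\{q(S_l)\Phi(S_l+a)\mid r,U_{lr},T\}\big|\,\Big|\,T\Big]\le\eta+|a| .
\]
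Given $T$, the sum $n^{-1/2}\sum_l\mu_l$ thus has mean $\gamma T+O(T^2/\sqrt n)$ and variance at most $\eta+|a|$. The average $n^{-1}\sum_lv_l$ has mean $\sigma^2+O(\eta+|a|)$ and variance at most $1/n$. The map $(x,v)\mapsto e^{-v/2}\sin x$ is Lipschitz for $v\ge0$. So \eqref{eq:clt} implies that, for $n$ large enough,
\[
\|\EE(m_0\mid O)-m_1\|^2\le C_1\eta ,
\]
where $C_1$ is an absolute constant. Fix such an $n$.

Since $m_1$ is a function of $O$ and $|m_1|\le1/2$, the $\chi^2$-divergence between the two laws of $(O,Y)$ is at most $4C_1\eta/3$. This also bounds the Kullback--Leibler divergence. By Pinsker's inequality, samples of size $N$ are within total variation distance $\sqrt{C_1N\eta}$. This is at most $1/20$ when $c$ is small enough.

Finally, if at least $k$ predictors are marked, a uniformly chosen $k$-subset of them is a uniform questionnaire. As $k\le tp$ and $t<\sqrt t$, the probability that this fails for some student tends to zero as $p\to\infty$, with $N$, $n$ and $b$ fixed. This proves (c).
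\end{proof}

\section{Proof of Propositions}

\begin{proof}[Proof of Proposition~\ref{pro:copula}]
We need the following lemma, which is a variance form of an entropy inequality of \citet{alz}. A direct proof is given in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:tensor}
Let $V$ have density proportional to $\exp\{-v^\top\Omega v/2-\sum_iu_i(v_i)\}$ on a product of nondegenerate intervals. Suppose that each $u_i$ is smooth and convex on $\mathbb R$, and that $\Omega$ is positive definite with condition number at most $\kappa$. Then $\Var f(V)\le\kappa\sum_i\EE\Var\{f(V)\mid V_{-i}\}$ for every square-integrable $f$.
\end{lemma}

Rescale $Z$ so that $\kappa^{-1}I\preceq\Sigma\preceq I$.

(a) Conditioning on $X_r$ fixes some latent coordinates and restricts others to intervals. The coordinates that are not fixed have a distribution of the form in Lemma~\ref{lem:tensor}, with linear $u_i$ and with $\Omega$ a principal submatrix of $\Sigma^{-1}$. For $f=f(X)$, it follows that
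\[
\EE\Var(f\mid X_r)\le\kappa\sum_i\EE\Var(f\mid Z_{-i},X_r).
\]
The terms with $i\in r$ vanish. The others are at most $\EE\Var(f\mid X_{-i})$, because $Z_{-i}$ determines $X_{-i}$.

(b) Let $a=1/(2\kappa)$. Write $Z=V+\sqrt a\,\xi$, where $V\sim N(0,\Sigma-aI)$ and $\xi\sim N(0,I)$ are independent. Given $V$, the predictors are independent. The likelihood of $X_i$ as a function of $V_i$ is a normal density or the normal probability of an interval, so it is smooth, positive and log-concave. Given any set of predictors, $V$ therefore has the form in Lemma~\ref{lem:tensor}. Its matrix is $\Omega=(\Sigma-aI)^{-1}\succeq I/(1-a)$, with condition number at most $2\kappa$.

Fix $j$, and let $H=\EE(\psi_j\mid V,X_{-j})$. This is a function of $V_j$ and $X_{\BBB_j\setminus\{j\}}$, and $\|H\|\le1$. For $i\notin\BBB_j$, define
\[
H_i=\EE(H\mid V_i,X_{-j})=\EE(H\mid V_i,X_{-ij}).
\]
The two expressions agree because $X_i$ is independent of $(V,X_{-i})$ given $V_i$. Note that $\EE(H_i\mid X_{-j})=\pi_j$.

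First, let $R=\sum_{i\notin\BBB_j}\|H_i-\pi_j\|^2$ and $F=\sum_{i\notin\BBB_j}(H_i-\pi_j)$. Given $X_{-j}$, the $i$th term of $F$ is a centered function of $V_i$, so Lemma~\ref{lem:tensor} gives $\|F\|^2\le2\kappa R$. Also $R=\langle H,F\rangle\le\|F\|$. Therefore
\begin{equation}\label{eq:within}
\sum_{i\notin\BBB_j}\EE\Var(H_i\mid X_{-j})=R\le2\kappa .
\end{equation}

Second, fix $i\notin\BBB_j$ and argue conditionally on $X_{-ij}$, so that $H_i$ is a function of $V_i$. We use the inequality of \citet{bl}: under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$, one has $\Var f\le\EE\{\nabla f^\top(\nabla^2U)^{-1}\nabla f\}$. Applied to $(V,\xi_i)$, it gives $\Var u(Z_i)\le\EE u'(Z_i)^2$ for smooth $u$. Applied to $V$ given $Z_i$, it gives $\Var(V_i\mid Z_i)\le a$. Take $u(z)=\EE(H_i\mid Z_i=z)$. Differentiating the normal likelihood shows that
\[
u'(z)=a^{-1}\Cov(H_i,V_i\mid Z_i=z),\qquad\text{so}\qquad u'(z)^2\le a^{-1}\Var(H_i\mid Z_i=z).
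\]
Since $X_i$ is a function of $Z_i$, we obtain
\[
\Var\{\EE(H_i\mid X_i)\}\le\Var u(Z_i)\le a^{-1}\EE\Var(H_i\mid Z_i)\le a^{-1}\EE\Var(H_i\mid X_i).
\]
Averaging over $X_{-ij}$ gives $\EE\Var(\pi_j\mid X_{-ij})\le2\kappa\,\EE\Var(H_i\mid X_{-j})$. By \eqref{eq:within}, these terms sum to at most $4\kappa^2$. Each $i\in\BBB_j\setminus\{j\}$ contributes at most one, which proves (b).

(c) The density of $Z_s$ is at least $\prod_{i\in s}(2\pi)^{-1/2}e^{-\kappa z_i^2/2}$. Each $Z_i$ has variance in $[1/\kappa,1]$. An interval of probability at least $\rho$ therefore meets a fixed bounded interval in a set whose length is bounded below, with both bounds depending only on $\kappa$ and $\rho$. So each factor has integral at least some $1/L>0$ over each category.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:freq}]
For $|u|=n-1$ and $i\notin u$, let $d_i=f_{u\cup\{i\}}-f_u$. This is a function of $(X_u,X_i)$ with conditional mean zero given $X_u$. Following an observation of \citet{ajkpv}, we apply \eqref{eq:bd} to the sum of the $d_i$:
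\[
\Big\|\sum_{i\notin u}d_i\Big\|^2\le\kappa\sum_{i\notin u}\EE\Var(d_i\mid X_{-i})\le\kappa\sum_{i\notin u}\|d_i\|^2 .
\]
Hence $\sum_{i\ne l}\langle d_i,d_l\rangle\le(\kappa-1)\sum_i\|d_i\|^2$. There are $p-n+1$ indices outside $u$, and the average of $\|d_i\|^2$ over $u$ and $i$ is $I_n-I_{n-1}$. Moreover, $\langle f_{u\cup\{i\}},f_{u\cup\{l\}}\rangle=\|f_u\|^2+\langle d_i,d_l\rangle$. With $\gamma=(\kappa-1)/(p-n)$, it follows that
\begin{equation}\label{eq:pair}
\ave_{u,\ i\ne l}\langle f_{u\cup\{i\}},f_{u\cup\{l\}}\rangle\le I_{n-1}+\gamma(I_n-I_{n-1}).
\end{equation}

For $|s|=n+1$, let $F_s=\ave_{i\in s}f_{s\setminus\{i\}}$. Expanding the square and using \eqref{eq:pair},
\[
\ave_s\|F_s\|^2\le\frac{I_n}{n+1}+\frac n{n+1}\{I_{n-1}+\gamma(I_n-I_{n-1})\}=I_n\left\{1-\frac{(1-\gamma)\omega_n}{n+1}\right\}.
\]
On the other hand, $\ave_s\langle f_s,F_s\rangle=I_n$. The Cauchy--Schwarz inequality gives $I_n^2\le I_{n+1}\ave_s\|F_s\|^2$. Dividing by $I_nI_{n+1}$, we obtain $I_n/I_{n+1}\le1-(1-\gamma)\omega_n/(n+1)$, which is the claim.
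\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:nonid}]
Use \eqref{eq:ex} with $n=1$ and $b=k+1$, and drop the index $l$. The joint density $f$ of $(T,U)$ on the event $\{B=1\}$ is positive and continuous. Let $w_0,\ldots,w_b$ be smooth probability densities with compact support. The first response has conditional mean zero. The second has conditional mean
\[
m=\epsilon\,B\,w_0(T)\prod_{i=1}^bw_i'(U_i)\Big/f(T,U),
\]
where $\epsilon>0$ is small enough that $|m|\le1$. Every questionnaire omits some $U_i$, and $\int w_i'=0$. Hence $\EE(m\mid\AAA,X_\AAA)=0$, and the observed distributions agree.

On $\{B=1\}$, the conditional mean of $T$ given the other predictors is $\pi(U)=2^{-1/2}(\phi/\Phi)(S/\sqrt2)$. Integration by parts gives
\[
\vartheta_1=(-1)^{b+1}\epsilon\int\partial_1\cdots\partial_b\pi(u)\prod_{i=1}^bw_i(u_i)\,du .
\]
Since $\phi/\Phi$ is not a polynomial, the mixed derivative is nonzero at some point. Concentrating $w_1,\ldots,w_b$ near that point makes $\vartheta_1\ne0$.
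\end{proof}

\section{Proof of Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:mills}]
In this proof, $c$ and $C$ denote positive absolute constants. The function $\Phi$ is entire, with $|\Phi(z)|\le e^{|z|^2}$. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. This is impossible, since $\Phi$ is nonconstant and tends to one at $+\infty$. Its zeros are nonreal and come in conjugate pairs. Fix a zero $z_0$ with imaginary part $y_0>0$.

Let $\Delta$ be the integral in the lemma. We may assume that $\Delta\le1/3$. Then $\int|Q|\Phi\phi\le1$, so $\int_0^{\sqrt K}|Q|\le6e^{K/2}$. Expand $Q$ in the Legendre polynomials $L_i$ of the variable $w=2z/\sqrt K-1$. The $i$th coefficient is at most $6(2i+1)e^{K/2}$ in absolute value, and $|L_i(w)|\le(1+2|w|)^i$ for complex $w$. Hence
\[
|Q(z)|\le6K^2e^{K/2}\big(3+4|z|/\sqrt K\big)^K\le e^{CK+|z|^2}.
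\]

Define the entire function $F(z)=\{\phi(z)-Q(z)\Phi(z)\}e^{-3z^2}$, and let $A(y)=\int|F(x+\mathrm iy)|\,dx$. We have $|F(x+\mathrm iy)|\le e^{CK-x^2+5y^2}$. With $y_1=4y_0\sqrt K$, it follows that $A(y_1)\le e^{CK}$. Also $A(0)\le\sqrt{2\pi}\Delta\le1$.

The value $F(z_0)=\phi(z_0)e^{-3z_0^2}$ is nonzero and does not depend on $Q$. By the mean value property on the disc of radius $y_0$ about $z_0$, there is $y\in[0,2y_0]$ with $A(y)\ge c$. Apply the three-lines theorem to $z\mapsto\int F(x+z)v(x)\,dx$ and take the supremum over functions with $|v|\le1$. With $\theta=y/y_1\le1/(2\sqrt K)$, this gives
\[
c\le A(y)\le A(0)^{1-\theta}A(y_1)^\theta\le A(0)^{1/2}e^{C\sqrt K}.
\]
Thus $\Delta\ge e^{-C_0\sqrt K}$ for a suitable $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
First let every interval be $\mathbb R$, and write the density as $e^{-U}$. Let $\mathcal L_i=\partial_i^2-(\partial_iU)\partial_i$ and $\mathcal L=\sum_i\mathcal L_i$. For a smooth function $w$ with compact support, integration by parts gives the Bochner identities
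\begin{align*}
\|\mathcal L_iw\|^2&=\EE\{(\partial_i^2w)^2+(\partial_i^2U)(\partial_iw)^2\},\\
\|\mathcal Lw\|^2&=\EE\Big\{\sum_{i,l}(\partial_i\partial_lw)^2+\nabla w^\top(\nabla^2U)\nabla w\Big\}.
\end{align*}
Since $\Omega_{ii}\le\kappa\lambda_{\min}(\Omega)$ and $u_i''\ge0$, we have $\operatorname{diag}(\nabla^2U)\preceq\kappa\nabla^2U$. Therefore $\sum_i\|\mathcal L_iw\|^2\le\kappa\|\mathcal Lw\|^2$. If $f_i$ is square-integrable and does not depend on $v_i$, then $\langle f_i,\mathcal L_iw\rangle=0$. Hence
\[
\langle f,\mathcal Lw\rangle=\sum_i\langle f-f_i,\mathcal L_iw\rangle\le\Big(\kappa\sum_i\|f-f_i\|^2\Big)^{1/2}\|\mathcal Lw\| .
\]
For a smooth positive log-concave density on Euclidean space, the functions $\mathcal Lw$ are dense in the mean-zero subspace of $L^2$ \citep{cfm,bgl}. We conclude that
\begin{equation}\label{eq:fi}
\Var f\le\kappa\sum_i\|f-f_i\|^2 .
\end{equation}

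For general intervals, add to each $u_i$ a multiple $n$ of a smooth nonnegative convex function that vanishes exactly on the closure of the $i$th interval. As $n\to\infty$, these distributions converge in total variation to the restricted one. So \eqref{eq:fi} holds for it whenever $f$ and the $f_i$ are bounded. Taking $f_i=\EE(f\mid V_{-i})$ proves the lemma for bounded $f$. The general case follows by approximation in $L^2$.
\end{proof}

\end{document}
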